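# Tight Bounds for Computing Multiple Density-Based Clustering Hierarchies in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDBSCAN\* builds a hierarchy of clusters that depends on a parameter $mpts$. To explore all values $mpts\le K$, current methods replace the complete graph on the $n$ data points by one graph that serves every value. These graphs have $\Omega(nK)$ edges, and the full range $K=n$ takes cubic time. We show that every finite metric space has a single graph with $O(n/\varepsilon)$ edges that yields all $n$ hierarchies, with every merge height correct within a factor $1+\varepsilon$. No bound on dimension or spread is needed. For fixed $\varepsilon$, the graph and all the hierarchies take $O(n^2\log n)$ time, whereas one hierarchy already requires $\Omega(n^2)$. More generally, with $\mu=\min\{K,1/\varepsilon\}$, the optimal worst-case number of edges is $\Theta(n\mu)$ and time $\tilde O(n^2+nK\mu)$ suffices. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm is polynomially faster. Using fast matrix multiplication, we also compute all $n$ *exact* hierarchies in $O(n^{2.686})$ time.

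## I. Introduction

HDBSCAN\* [1] describes the clusters of a dataset at all density levels by a minimum spanning tree (MST) of a complete graph. The edge weights depend on a smoothing parameter $mpts$. A suitable value is rarely known beforehand, and different parts of a dataset may call for different values.

Cavalcante Araujo Neto, Sander, Campello and Nascimento [2] therefore proposed computing the hierarchies for all $mpts\le K$ together. Assuming only symmetry and the triangle inequality, they asked whether one small graph can stand in for the complete graph over this whole range. They proved that a relative neighborhood graph (RNG) contains all the required edges. In experiments, it gave more than a hundred hierarchies for about the price of two.

This leaves open how small such a graph can be, and how many hierarchies can provably be obtained for the price of one. The RNG and its successor CORE-SG [3] both contain the $K$-nearest-neighbor graph. They therefore grow at least linearly with $K$ on every dataset, and at $K=n$ they are complete.

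We address both questions for arbitrary metrics. Allow a relative error $\varepsilon\in[0,1]$ in the merge heights and no error in $mpts$. The case $\varepsilon=0$ is the exact problem. Put $\mu=\min\{K,1/\varepsilon\}$. We prove the following.

1. One graph with $O(n\mu)$ edges serves all $mpts\le K$ (Theorem 1). This is optimal for every $n$, $K$ and $\varepsilon$ (Theorem 4). For fixed $\varepsilon>0$, a graph of *linear* size thus serves *every* value of $mpts$.
2. The graph and all $K$ hierarchies can be computed in $O(n^2+nK\mu\log(2\mu)\log n)$ time (Theorem 2). A polynomial improvement by a combinatorial algorithm would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication (Theorem 5).
3. All $n$ exact hierarchies can be computed with $O(\log^2 n)$ $(\min,\max)$ matrix products, hence in truly subcubic time (Theorem 3). Conversely, they are at least as hard as the min product, a special case of that product (Theorem 6).
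4. The exact problem remains as hard as triangle detection in metrics of bounded doubling dimension. A similar barrier holds in Euclidean dimension $O((\log\log n)^3)$ (Theorem 7).

Section II reviews earlier work and Section III fixes definitions. Section IV contains the algorithms, Section V the lower bounds, and Section VI the remaining questions.

## II. Related Work

The closest results are [2] and [3]. CORE-SG is the union of the $K$-nearest-neighbor graph and one MST for $mpts=K$. It has $O(nK)$ edges and gives all $K$ exact hierarchies in $\tilde O(n^2+nK^2)$ time, where $\tilde O$ hides logarithmic factors. This is the case $\mu=K$ of Theorems 1 and 2, which is due to [3]. We know of no earlier truly subcubic exact algorithm for $K=n$ in general metrics.

For a single value of $mpts$, faster exact and approximate algorithms exist in low-dimensional Euclidean space [4], [5], [6]. Our notion of error gives a sandwich guarantee of the kind used by Gan and Tao [4].

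The clusters for all radii and all values of $mpts$ are the connected components of the degree-Rips bifiltration [7]. Its zero-dimensional homology can be computed in time log-linear in the size of the bifiltered graph [8], but that size can be cubic in $n$. A recent paper [9], building on Sheehy's sparse filtrations [10], gives a linear-size $(1+\varepsilon)$-approximation of the whole bifiltration when the doubling dimension is bounded. It also reports independent work by Chubet, Raghvendra and Sheehy. Our result concerns only connected components and needs no assumption on dimension.

We use several standard tools: farthest-first traversal [11], hierarchies of nets [12], the bottleneck property of spanning trees [13], and Borůvka's algorithm with components separated by the bits of their labels. Theorem 7(b) uses Williams' three-way split for Max-Cut [14] and a dimension reduction in the style of [15].

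## III. Background

### A. HDBSCAN\*

Let $(X,d)$ be a metric space with $n\ge2$ points. A distance evaluation, an arithmetic operation, a comparison and $\lfloor\log_2\cdot\rfloor$ each take unit time. We write $k$ for a value of $mpts$, with $1\le k\le K\le n$.

Let $\deg_r(p)$ be the number of points within distance $r$ of $p$, including $p$. The *core distance* and *mutual reachability distance* are

$$c_k(p)=\min\{r:\deg_r(p)\ge k\},\qquad mrd_k(p,q)=\max\{c_k(p),c_k(q),d(p,q)\}.$$

Both are nondecreasing in $k$. By the triangle inequality,

$$c_k(q)\le c_k(p)+d(p,q).\tag{1}$$

A point $p$ is *core* at radius $r$ if $c_k(p)\le r$. The *clusters* at radius $r$ are the components of the graph on the core points whose edges are the pairs with $mrd_k\le r$.

### B. Substitutes for the Complete Graph

Let $H$ be a connected graph on $X$. For $p\ne q$, let $h_k^H(p,q)$ be the minimum, over paths from $p$ to $q$ in $H$, of the largest $mrd_k$-weight on the path. Any MST of $H$ under $mrd_k$ attains this minimum for all pairs [13]. For the complete graph we write $h_k(p,q)$. This is the height at which $p$ and $q$ merge in the true hierarchy.

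**Definition 1.** $H$ is a *$(K,\varepsilon)$-substitute* if $h_k^H(p,q)\le(1+\varepsilon)h_k(p,q)$ for all $k\le K$ and all $p\neq q$. The *$(K,\varepsilon)$-problem* asks, for each $k\le K$, for a dendrogram whose merge heights lie between $h_k$ and $(1+\varepsilon)h_k$.

A $(K,0)$-substitute is precisely a graph that contains an MST for every $k\le K$. In general, each cluster computed from $H$ at radius $r$ lies in a true cluster at radius $r$. That true cluster lies in a computed cluster at radius $(1+\varepsilon)r$, with the same $mpts$.

Since paths can be replaced edge by edge, $H$ is a $(K,\varepsilon)$-substitute as soon as

$$h_k^H(p,q)\le(1+\varepsilon)\,mrd_k(p,q)\quad\text{for all }k\le K,\ p\ne q.\tag{2}$$

Fix an MST $T_K$ of the complete graph under $mrd_K$. Monotonicity in $k$ gives

$$h_k^{T_K}(p,q)\le mrd_K(p,q)\quad\text{for all }k\le K.\tag{3}$$

If neither of $p,q$ is among the $K$ nearest points of the other, then $mrd_k(p,q)=mrd_K(p,q)=d(p,q)$. So $T_K$ and the $K$-nearest-neighbor graph together form a $(K,0)$-substitute with at most $nK$ edges. This is CORE-SG.

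## IV. Approach

Earlier methods fix $k$ and use one tree for all radii. We first fix a radius. The sets of core points are then nested as $k$ varies, so one *maximum* spanning forest, with points ranked by degree, serves every $k$. If the radii are rounded, one forest per rounded radius suffices. Three questions remain:

1. The number of relevant radii can grow with $n$. Can the total size still be $O(n/\varepsilon)$, without any packing bound?
2. Can the graph be built in about the time of one HDBSCAN\* run?
3. What can be done when no rounding is allowed?

### A. Nets and Cells

Order $X$ as $x_1,\dots,x_n$ by farthest-first traversal. Let $\rho_i$ be the distance from $x_i$ to $\{x_1,\dots,x_{i-1}\}$, with $\rho_1=\infty$. The sequence $\rho_i$ is nonincreasing. For $j\in\mathbb Z$, put

$$X_j=\{x_i:\rho_i>2^j\},\qquad n_j=|X_j|.$$

The net $X_j$ is a prefix of the traversal. Its points are more than $2^j$ apart, and every point of $X$ is within $2^j$ of it.

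For $x\ne x_1$, the *level* $\ell(x)$ is the largest $j$ with $x\in X_j$. The *parent* of $x$ is a nearest point of $X_{\ell(x)+1}$. Each $x\ne x_1$ lies in $X_j\setminus X_{j+m}$ for exactly $m$ values of $j$, so

$$\sum_{j\in\mathbb Z}(n_j-n_{j+m})\le mn.\tag{4}$$

Build a list by starting with $x_1$ and inserting $x_2,\dots,x_n$ in turn, each immediately to the right of its parent. Cut the final list just before each point of $X_j$. We call the pieces *$j$-cells*, and the first point of a piece its *center*. Every $j$-cell is a union of cells of any lower level.

**Lemma 1.** Every point of a $j$-cell is at distance less than $2^{j+1}$ from its center.

*Proof.* A point $x\notin X_j$ is inserted after all points of $X_j$, so no cut separates it from its parent. Following parents from $x$ therefore leads to the center of its cell. The steps start at distinct levels $\ell\le j-1$, and a step from level $\ell$ has length at most $2^{\ell+1}$. ∎

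The next lemma takes the place of a packing bound. For $i<j$, let $P(i,j)$ consist of $X_i\setminus X_j$ together with, for each of these points, a nearest point of $X_j$.

**Lemma 2.** We have $|P(i,j)|\le2(n_i-n_j)$. If $p,q\in X_i$ are distinct and $d(p,q)\le2^{j-1}$, then both belong to $P(i,j)$.

*Proof.* The size bound is immediate. By symmetry it suffices to treat $p$, and we may assume $p\in X_j$. Then $q\notin X_j$. Every other $p'\in X_j$ satisfies $d(q,p')>2^j-2^{j-1}\ge d(q,p)$. So $p$ is the unique point of $X_j$ nearest to $q$. ∎

### B. One Linear-Size Graph for All Hierarchies

Let $0<\varepsilon\le1$. Let $s=2^t$ be the smallest power of two with $s\ge5/\varepsilon$, and put $\delta=1/s$. The *scales of level $J\in\mathbb Z$* are

$$R=2^{J+2}(1+i\delta),\qquad i=0,\dots,s-1.$$

Consecutive scales differ by a factor of at most $1+\delta$. At a scale $R$ of level $J$ we use the following terms.

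- The *coarse cells* are the $J$-cells. By Lemma 1 they have diameter less than $R$.
- The *fine cells* are the $(J-t)$-cells. They have diameter less than $\delta R$.
- The *representatives* are the points of $X_{J-t}$, that is, the centers of the fine cells.
- The *priority* of a representative $y$ is $a_R(y)=\min\{K,\deg_R(y)\}$. For $k\le K$, we have $c_k(y)\le R$ exactly when $a_R(y)\ge k$.

**Definition 2.** The graph $H$ consists of $T_K$ and three kinds of edges.

*List edges.* When $x_i$ is inserted into the list, join it to the next $s$ entries on each side, or to as many as exist.

*Star edges.* For each scale and each coarse cell, split the representatives in the cell into runs of $s$ consecutive ones. The last run may be shorter. Choose a leader of maximum priority in each run. Among these, choose one of maximum priority as the leader of the cell, and join it to the other run leaders.

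*Forest edges.* At scale $R$, a *candidate* is a pair $y,y'$ of representatives in different coarse cells such that $d(y,y')\le R$ and $\min\{a_R(y),a_R(y')\}<K$. This minimum is the priority of the pair. View the candidates as a multigraph on the coarse cells, and add the pairs of a maximum-priority spanning forest.

Insertions never bring two old entries closer together in the list. Hence two points of $X_j$ that are at most $s$ positions apart in the sublist $X_j$ are joined by a list edge. In particular, every run is a clique of $H$, and consecutive points of the final list are adjacent in $H$.

**Lemma 3.** $H$ has fewer than $130\,n/\varepsilon$ edges.

*Proof.* There are at most $2sn$ list edges.

A coarse cell with $m$ representatives receives $\lceil m/s\rceil-1\le(m-1)/s$ star edges. A scale of level $J$ thus contributes at most $(n_{J-t}-n_J)/s$ of them. Each level has $s$ scales, so (4) bounds the total by $tn$.

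If a candidate joins two coarse cells, their centers are at distance less than $R+2^{J+2}<2^{J+4}$. By Lemma 2, both centers lie in $P(J,J+5)$. The forest at this scale therefore has at most $2(n_J-n_{J+5})$ edges. By (4), all forests together have at most $10sn$ edges.

Including $T_K$, the total is at most $(12s+t+1)n\le13sn$, and $s<10/\varepsilon$. ∎

**Lemma 4.** Let $k\le K$, and let $y\ne y'$ be representatives at scale $R$ with $mrd_k(y,y')\le R$. Then $h_k^H(y,y')\le R$.

*Proof.* Call two points *linked* if $H$ joins them by a path, possibly empty, whose $mrd_k$-weights are at most $R$.

Take a representative of priority at least $k$. The leaders of its run and of its coarse cell also have priority at least $k$, and the cell has diameter less than $R$. The representative is therefore linked to the cell leader, through at most one list edge and one star edge. It follows that any two representatives of priority at least $k$ in the same coarse cell are linked.

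Now suppose $y$ and $y'$ lie in different coarse cells. If both have priority $K$, then $mrd_K(y,y')\le R$, and (3) applies. Otherwise they form a candidate of priority at least $k$. The maximum spanning forest then connects their cells by candidates of priority at least $k$, each of which has $mrd_k$-weight at most $R$. Within each cell on this route, the entry and exit points are linked by the previous paragraph. ∎

**Theorem 1.** For every metric space on $n$ points, every $K\le n$ and every $\varepsilon\in[0,1]$, there is a $(K,\varepsilon)$-substitute with at most $130\,n\mu$ edges.

*Proof.* If $\mu=K$, use CORE-SG. Otherwise use $H$, whose size is bounded by Lemma 3. We verify (2) for $H$; the argument holds for every $\varepsilon\in(0,1]$.

Let $w=mrd_k(p,q)>0$, and let $R$ be the smallest scale with $(1-2\delta)R\ge w$. Since $\delta\le1/5$,

$$R\le\frac{1+\delta}{1-2\delta}\,w\le(1+5\delta)w\le(1+\varepsilon)w.\tag{5}$$

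By (1), every point in the fine cell of $p$ has core distance at most $w+\delta R\le R$. This cell is an interval of the list and has diameter less than $R$. Walking along the list therefore joins $p$ to the center $y$ of the cell by edges of weight at most $R$. In the same way, $q$ is joined to the center $y'$ of its fine cell.

Finally, $d(y,y')\le w+2\delta R\le R$. Either $y=y'$ or Lemma 4 applies, and in both cases $h_k^H(p,q)\le R$. ∎

### C. Graph Computation

Put $Y_J=P(J-t,J+4)$. A scale $R$ of level $J$ is less than $2^{J+3}$. By Lemma 2, $Y_J$ contains every representative that is within $R$ of another representative. Only these points take part in star edges or candidates. By (4),

$$\sum_J|Y_J|\le2(t+4)n.\tag{6}$$

**Algorithm 1** (for $1/\varepsilon<K$)

1. Run the farthest-first traversal, recording each point's nearest point in each prefix. Build the list and the list edges.
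2. Find and sort the $K$ nearest points of each point. Compute $T_K$.
3. Form the nonempty sets $Y_J$. Sort each in list order and label its points by their coarse cells.
4. For each such $J$ and each scale of level $J$, compute the priorities on $Y_J$, the star edges and the forest edges.
5. For each $k\le K$, run Kruskal's algorithm on $H$ with weights $mrd_k$ and output the dendrogram.

**Theorem 2.** The graph of Theorem 1 and a solution of the $(K,\varepsilon)$-problem can be computed deterministically in time

$$O\big(n^2+nK\mu\log(2\mu)\log n\big).$$

*Proof.* Step 2 takes $O(n^2+nK\log n)$ time, using linear-time selection and Prim's algorithm. If $\mu=K$, this step produces CORE-SG, and Step 5 on that graph costs $O(nK^2\log n)$.

Otherwise $s=O(\mu)$ and $t=O(\log(2\mu))$. Step 1 takes $O(n^2)$ time. Step 3 takes $O(nt\log n)$ time: each point determines the at most $t+4$ levels $J$ for which it lies in $X_{J-t}\setminus X_{J+4}$, and the coarse center of a representative is at most $t$ parent steps away.

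In Step 4, scanning the $K$ nearest points of $y\in Y_J$ gives its priority. If that priority is below $K$, the scan finds every point within $R$ of $y$. Each candidate has such an endpoint, so the scans find all candidates, and there are at most $K|Y_J|$ of them. With Kruskal's algorithm, one scale costs $O(K|Y_J|\log n)$. By (6), all scales together cost $O(stnK\log n)$.

Step 5 costs $O(Ksn\log n)$. ∎

The priorities also encode the core distances, so the data can be discarded afterwards.

**Corollary 1.** For $0<\varepsilon\le1$, a summary of $O(n\varepsilon^{-1}\log(2/\varepsilon))$ numbers determines all $n$ hierarchies within a factor $(1+\varepsilon)^3$, without access to $d$.

*Proof.* Take $K=n$. Store $H$ with its edge lengths, the list with its levels, and the priorities on each $Y_J$ at the scales of level $J$. Lemma 3 and (6) give the size.

For a point $p$ and a scale $R$ of level $J$, let $y$ be the center of the fine cell of $p$. Define $\tilde a_R(p)$ to be $a_R(y)$ if $y\in Y_J$, and the size of that cell otherwise. In the second case no other representative is within $R$ of $y$, so the cell contains every point within $(1-\delta)R$ of $y$. In both cases,

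$$\deg_{(1-2\delta)R}(p)\le\tilde a_R(p)\le\deg_{(1+\delta)R}(p).$$

By the calculation in (5), the number $(1+\delta)\inf\{R:\tilde a_R(p)\ge k\}$ lies between $c_k(p)$ and $(1+\varepsilon)^2c_k(p)$. Use it in place of $c_k(p)$ to weight $H$. ∎

### D. Exact Hierarchies in Subcubic Time

The $(\min,\max)$-product of two $n\times n$ matrices is

$$(A\odot B)[p,k]=\min_q\max\{A[p,q],B[q,k]\}.$$

Duan and Pettie [16] compute it in time $n^{(3+\omega)/2+o(1)}$, where $\omega<2.372$ is the exponent of matrix multiplication [17]. To obtain a minimizing index $q$ as well, replace the $2n^2$ entries by distinct ranks, breaking ties arbitrarily. Each output value then identifies an input entry, and hence $q$.

**Theorem 3.** Exact MSTs and hierarchies for all $k=1,\dots,n$ can be computed with $O(\log^2n)$ $(\min,\max)$-products of $n\times n$ matrices and $\tilde O(n^2)$ further time. The total is $O(n^{2.686})$.

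*Proof.* Sorting the rows of the distance matrix gives all core distances. We run $n$ copies of Borůvka's algorithm in lockstep. Copy $k$ keeps a forest $F_k$, initially without edges, that is contained in some MST under $mrd_k$.

In each round, give the components of each $F_k$ distinct labels of $\lceil\log_2n\rceil$ bits. Let $A[p,q]=d(p,q)$. For each bit position $j$ and each $\sigma\in\{0,1\}$, compute $A\odot B_{j,\sigma}$, where

$$B_{j,\sigma}[q,k]=\begin{cases}c_k(q)&\text{if bit $j$ of the label of $q$ in $F_k$ is }\sigma,\\ \infty&\text{otherwise.}\end{cases}$$

Suppose bit $j$ of the label of $p$ in $F_k$ is not $\sigma$, and entry $(p,k)$ of the product is finite. Its minimizing index minimizes $\max\{d(p,q),c_k(q)\}$ among the points $q$ with bit $\sigma$. It therefore also minimizes $mrd_k(p,q)$ among them. A point lies outside the component of $p$ exactly when its label differs in some bit. We thus obtain a lightest outgoing edge for every component of every disconnected $F_k$.

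Ties are frequent under $mrd_k$, so we add these edges in a specific order. Let each component point along its chosen edge. Each connected part of this pointer graph has exactly one directed cycle. Discard one pointer on that cycle, leaving a tree directed towards a root, and add its edges from the root outwards. When the edge of a component is added, that component has not yet been merged in this round. By the cut property, $F_k$ remains inside an MST.

Each round at least halves the number of components of every disconnected $F_k$. So $\lceil\log_2n\rceil$ rounds suffice. Sorting the edges of the final trees gives the hierarchies. ∎

The reduction treats the product as a black box, so recent improvements such as [18] carry over.

## V. Lower Bounds

Our constructions use auxiliary points to control the core distances of the other points. Each value of $mpts$ then poses a separate question about the same graph.

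### A. Effect of Upper Limit $K$ and Accuracy $\varepsilon$

**Lemma 5.** Let $|U|=|V|=N$, let $A\in\{0,1\}^{U\times V}$, and let $L\le N$. For each $v\in V$, let $1<b(v,1)\le\dots\le b(v,L)<2$. There is a metric on $5N$ points, including $U$ and $V$, such that for $1\le i\le L$, $k=2N+1+i$, $u\in U$ and $q\ne u$,

$$mrd_k(u,q)=\begin{cases}b(q,i)&\text{if }q\in V\text{ and }A[u,q]=1,\\2&\text{otherwise.}\end{cases}$$

This remains true if such spaces and additional single points are placed at distance 2 from one another.

*Proof.* Add a set $Z$ of $3N$ points, each at distance 1 from all of $U$. Put $d(u,v)=1$ when $A[u,v]=1$. If column $v$ of $A$ has $e_v$ ones, put $2N-e_v$ points of $Z$ at distance 1 from $v$. Put $L$ further points of $Z$ at distances $b(v,1),\dots,b(v,L)$ from $v$. All other distances between distinct points are 2. Since every nonzero distance lies in $[1,2]$, this is a metric.

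For $u\in U$ we have $\deg_1(u)\ge3N+1\ge k$, so $c_k(u)=1$. For $v\in V$ we have $\deg_1(v)=2N+1$, so $c_k(v)=b(v,i)$. A point $z\in Z$ has at most $2N+1$ points at distance less than 2, so $c_k(z)=2$. The formula follows. Points at distance 2 affect none of these counts. ∎

The next two theorems share the following setup. Assume $\mu\ge6$, and put $N=\lfloor K/5\rfloor$ and $L=\lfloor\mu/6\rfloor$. Then $1\le L\le N$, $3N+1\le K$ and $\varepsilon\le1/(6L)$. A dataset of size $n$ has room for $\lfloor n/(5N)\rfloor\ge n/(10N)$ independent copies of the construction.

Given $B\in\{0,1\}^{V\times\{1,\dots,L\}}$, set

$$b(v,i)=1+\frac{2i-B[v,i]}{4L},\qquad\lambda_i=1+\frac{2i-1}{4L}.$$

Since $\lambda_i<3/2$, we have $(1+\varepsilon)\lambda_i<\lambda_i+1/(4L)$. For $k=2N+1+i$ and $u\in U$, Lemma 5 now gives:

$(\ast)$ *The edges $uv$ with $A[u,v]=B[v,i]=1$ have weight $\lambda_i$. Every other edge at $u$ has weight greater than $(1+\varepsilon)\lambda_i$.*

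**Theorem 4.** For all $n\ge2$, $K\le n$ and $\varepsilon\in[0,1]$, there is an $n$-point metric space in which every $(K,\varepsilon)$-substitute has at least $n\mu/120$ edges.

*Proof.* If $\mu<6$, connectivity suffices. Otherwise, let $A$ be all ones, choose distinct $v_1,\dots,v_L\in V$, and let $B[v,i]=1$ exactly when $v=v_i$. By $(\ast)$, we have $h_k(u,v_i)=\lambda_i$ for $k=2N+1+i$. Any path from $u$ that comes within a factor $1+\varepsilon$ of this value must begin with the edge $uv_i$. Each copy thus forces $NL$ edges, for a total of at least $nL/10\ge n\mu/120$. ∎

The *combinatorial Boolean matrix multiplication conjecture* states that no combinatorial algorithm multiplies $n\times n$ Boolean matrices in time $O(n^{3-\gamma})$ for any $\gamma>0$ (see [19], [20]). As usual, "combinatorial" informally excludes Strassen-like methods. It includes Algorithm 1 and the algorithms of [2] and [3]. The following reduction holds for algorithms of any kind.

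**Theorem 5.** Suppose the $(K,\varepsilon)$-problem on $n$ points can be solved in time $T$. Then $T=\Omega(n^2)$. If $\mu\ge6$, two $n\times n$ Boolean matrices can be multiplied in time

$$O\!\left(n^3\cdot\frac{T}{nK\mu}\right).$$

*Proof.* Let all distances be 2, except possibly one that equals $1/2$. The output for $k=1$ reveals whether the exception exists. Deciding this takes $\Omega(n^2)$ distance evaluations.

For the second claim, $(\ast)$ shows that entry $(u,i)$ of the Boolean product $AB$ is 1 exactly when $u$ first merges at height at most $(1+\varepsilon)\lambda_i$ in the dendrogram for $k=2N+1+i$. One call therefore computes $\Omega(n/N)$ independent products of an $N\times N$ matrix with an $N\times L$ matrix.

An $n\times n$ product splits into $O(n^3/(N^2L))$ such products. So $O(n^2/(K\mu))$ calls suffice. Each costs $T+O(n^2)=O(T)$, including the time to write its input and read its output. ∎

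Under the conjecture, no combinatorial algorithm improves on $n^2+nK\mu$ by a polynomial factor. In near-quadratic time, such algorithms can then guarantee about $\sqrt n$ exact hierarchies, and not polynomially more. With any fixed $\varepsilon>0$, they can deliver all $n$.

### B. Effect of Exactness

The *min product* of a Boolean matrix $A$ and a real matrix $B$ has entries $\min\{B[v,i]:A[u,v]=1\}$. It is the $(\min,\max)$-product in which the first factor has entries $\pm\infty$. It includes the Boolean product and the minimum witness product as special cases.

**Theorem 6.** A min product of $N\times N$ matrices reduces, in $O(N^2\log N)$ time, to computing all exact hierarchies of one metric space with $5N$ points.

*Proof.* Let $\pi(v,i)\in\{1,\dots,N\}$ be the rank of $B[v,i]$ in column $i$, with ties broken arbitrarily. Apply Lemma 5 with $L=N$ and

$$b(v,i)=1+\frac{(i-1)N+\pi(v,i)}{N^2+1}.$$

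For $k=2N+1+i$, the point $u$ first merges at height $\min\{b(v,i):A[u,v]=1\}$, or at height 2 if this set is empty. The height identifies a minimizing $v$. ∎

### C. Effect of Dimensionality

**Theorem 7.** Let $\gamma\ge2$, and suppose all $n$ exact hierarchies can be computed in $O(n^\gamma)$ time on a class of inputs.

(a) If the class contains all metrics of doubling dimension at most 5, then triangles in $N$-vertex graphs can be detected in $O(N^\gamma)$ time.

(b) If the class contains all Euclidean point sets of dimension $O((\log\log n)^3)$ with $O(\log n)$-bit integer coordinates, then Max-Cut on $m$ vertices can be solved in $2^{(\gamma/3+o(1))m}$ time.

By [19], a combinatorial algorithm with $\gamma<3$ in (a) would refute the conjecture above. In (b), any $\gamma<\omega$ would improve on the bound of [14].

*Proof.* Consider a tripartite graph with parts $U$, $V$ and $\{1,\dots,N\}$, each of size $N$. Describe it by integer functions $f$ and $g$ whose absolute values are less than an integer $G$. The pair $uv$ is an edge exactly when $f(u,v)\le0$. For $p\in U\cup V$, the pair $pj$ is an edge exactly when $g(p,j)\le0$.

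Take six groups of $N$ points: $U$, $V$, copies $U'$ and $V'$, and sets $Z_U$ and $Z_V$ indexed by $1,\dots,N$. Call the five pairs

$$(U,V),\quad(U,V'),\quad(U',V),\quad(U,Z_U),\quad(V,Z_V)$$

*adjacent*. On adjacent groups, define

$$\varphi(u,v)=(N+1)f(u,v),\qquad\varphi(u,v')=\varphi(u',v)=(N+1)(1-f(u,v)),$$

$$\varphi(p,z_j)=j+g(p,j)/G.$$

We will construct a metric and radii $r_1,\dots,r_N$ with this property:

$(\ast\ast)$ *Two points are within distance $r_i$ exactly when they lie in the same group, or lie in adjacent groups and have $\varphi\le i$.*

Assume $(\ast\ast)$. Within distance $r_i$, a point $u\in U$ has its own group, exactly one of $v$ and $v'$ for each $v\in V$, and the points $z_1,\dots,z_{i-1}$ of $Z_U$. It also has $z_i$ exactly when $g(u,i)\le0$, and it has nothing else. The same count holds for points of $V$. Every other point has degree at most $2N$.

For $k=2N+i$, the core points at radius $r_i$ are therefore exactly the neighbors of vertex $i$. Some cluster meets both $U$ and $V$ exactly when $i$ lies in a triangle. All $N$ tests can be read from the hierarchies in $O(N^2)$ time.

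*(a)* Triangle detection reduces to the tripartite case by taking three copies of the vertex set. Choose $f,g\in\{0,1\}$ and $G=2$, so that $0\le\varphi\le N+1$. Arrange each group on a line with spacing $1/N$. Use distance $1+\varphi/(N(N+1))$ between adjacent groups and distance 2 between other groups.

Distances between groups lie in $[1,2]$, and distances within a group lie in $[1/N,1)$. The distances from an outside point to two points of one group differ by at most $1/N$. Hence the triangle inequality holds. Property $(\ast\ast)$ holds with $r_i=1+i/(N(N+1))$.

A ball of radius $r$ meets each group in a subset of a line of diameter at most $2r$. It is therefore covered by $6\cdot4\le2^5$ balls of radius $r/2$.

*(b)* First suppose that $f$, and $g$ on each of $U$ and $V$, are inner products of integer vectors of dimension $D$. On each adjacent pair $e$, we can then write $G\varphi(p,q)=\langle\alpha_e(p),\beta_e(q)\rangle$ with integer vectors of dimension $D+1$. Give each point three kinds of coordinates.

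- Two coordinates place $U,V,V',U',Z_U,Z_V$ at $\Lambda$ times $(0,0)$, $(1,0)$, $(-1,0)$, $(2,0)$, $(0,1)$, $(1,-1)$, respectively.
- Each adjacent pair $e$ has a block. It holds $\alpha_e(p)$ for the first group, $-\beta_e(q)$ for the second, and zero for the others.
- Each group has a private block. It holds the index of the point within its group. It also holds integer padding that brings the squared norm of all blocks together to a value $M$ common to all points. Subtracting squares greedily needs $O(\log\log M)$ padding coordinates.

Squared distances equal $\Lambda^2+2M+2G\varphi$ between adjacent groups. They are at most $4M$ within a group and at least $2\Lambda^2$ between other groups. If $\Lambda^2>4M+2GN$, then $(\ast\ast)$ holds with $r_i^2=\Lambda^2+2M+2Gi$.

Now take a Max-Cut instance, with $m$ large and divisible by 3. Split its vertices into three equal parts, and identify their $N=2^{m/3}$ assignments with $U$, $V$ and $\{1,\dots,N\}$. The cut value is a sum $F_1(u,v)+F_2(u,j)+F_3(v,j)$. Each term counts the cut edges between two parts and inside one of them.

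Each term is an inner product $\langle x,y\rangle$ of vectors with $O(m)$ entries in $\{0,\dots,m^2\}$. Indeed, for each vertex of the first part and each side of the cut, pair the indicator of that side with the number of its neighbors in the second part on the opposite side. One further coordinate accounts for the internal edges.

Split $x$ and $y$ into $\ell=\lceil(\log m)^{3/2}\rceil$ blocks of length $h=O(m/\ell)$, padding with zeros. With $z=m^6$, put

$$\tilde x_a=\sum_{c=0}^{h-1}x_{a,c}\,z^{c},\qquad\tilde y_a=\sum_{c=0}^{h-1}y_{a,c}\,z^{h-1-c}\qquad(1\le a\le\ell).$$

As a polynomial in $z$, the inner product $\langle\tilde x,\tilde y\rangle$ has nonnegative coefficients of size $O(m^5)<z$. Its digit at $z^{h-1}$ is therefore $\langle x,y\rangle$, and its value is less than $z^{2h}=2^{o(m)}$.

Enumerate the $2^{o(m)}$ triples of target values for the three encoded terms. For a target $\tau$, the function $(\langle\tilde x,\tilde y\rangle-\tau)^2$ is at most zero exactly when the target is met. It is an inner product of dimension $D=(\ell+1)^2$, obtained from the tensor squares of $(\tilde x,1)$ and $(\tilde y,-\tau)$. Use these three functions as $f$ and $g$. A triangle then exists exactly when some assignment attains all three targets. The maximum cut is the largest sum of the three designated digits over attainable triples.

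Each instance has $n=6N$ points and dimension $O(\log^3m)=O((\log\log n)^3)$. Its coordinates have $O(m)=O(\log n)$ bits. The total time is $2^{o(m)}N^\gamma$. ∎

## VI. Conclusion

In an arbitrary metric space, $\Theta(n\min\{K,1/\varepsilon\})$ edges are sufficient, and in the worst case necessary, to serve all HDBSCAN\* hierarchies with $mpts\le K$. At any fixed accuracy, the whole range of $mpts$ fits in one graph of linear size and costs only a logarithmic factor more than a single run. Computing the whole range exactly is a matrix product problem: it can be done in subcubic time, and it is at least as hard as the min product.

The size bounds are unconditional, while the time lower bounds beyond $n^2$ are reductions. We have not shown that the exact problem is equivalent to either of the two products that bracket it, and its complexity in fixed Euclidean dimension is not settled here. We have also not optimized the constant in Theorem 1 or evaluated Algorithm 1 experimentally.
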